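\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\holds}{\mathit{holds}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\hf}{\mathit{hf}}
\newcommand{\trans}{\mathit{trans}}
\newcommand{\has}{\mathit{has}}
\newcommand{\busy}{\mathit{busy}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\give}{\mathit{give}}
\newcommand{\goal}{\mathbf{goal}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Domain-Dependent Knowledge\\ in Answer Set Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answer set planners accept temporal, procedural and HTN-based control knowledge as additional rules, in the hope that these rules reduce search. We prove unconditional limits on this approach. Our domain assigns $N$ jobs, one after another, to $N$ workers. A goal forbids some of the pairs, so planning is bipartite matching. The knowledge may discard plans, provided that every solvable goal keeps one. Suppose it consists of temporal constraints of bounded depth, which may inspect the goal and name objects, and of a fixed procedural or HTN-based program, which does not inspect the goal and names no worker. Then, for some $\eps>0$, every resolution-based clause-learning solver needs $2^{N^\eps}$ conflicts on some unsolvable goal, even if the constraints have size $2^{N^\eps}$. The bound also holds with arbitrary goal-independent rules of that size in place of the program, for solvers that do not learn and for solvers whose learned clauses have at most $N^\eps$ literals belonging to those rules. Both bounds apply as well to recognizing a wrong first action for a solvable goal. In contrast, if procedures may test the goal, then a ground program of polynomial size lets unit propagation solve every instance without search.
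\end{abstract}

\section{Introduction and Motivation}

Planning is intractable in general, but many individual planning domains have fast algorithms. Domain-dependent control knowledge is meant to pass this advantage on to a general planner. The knowledge can be written in temporal logic \cite{BK00}, as a GOLOG program \cite{LRLLS97}, or as a hierarchical task network (HTN) \cite{NCLM99}.

Son, Baral, Tran and McIlraith \cite{SBTM06} showed how all three kinds can be used together in answer set planning. Each piece of knowledge is translated into rules, the rules are added to a logic program that encodes the planning problem, and an unmodified solver is run on the result. They proved the translations correct and observed speedups for long plans. They also pointed out that nothing guarantees that the added rules reduce the solver's search. This leaves a basic question open. If a domain is tractable, is there always \emph{some} control knowledge of these kinds that makes the solver fast?

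A negative answer has to rule out every possible piece of knowledge, and knowledge can help a solver in three ways. It can discard plans, for example by breaking symmetries. It can assert true statements that the solver would need exponential time to derive. Finally, its auxiliary atoms enlarge the language in which the solver branches and learns.

We give a negative answer that accounts for all three effects, and we identify what is missing. In the framework of \cite{SBTM06}, only temporal constraints can inspect the goal, and a constraint of bounded depth can do little computation with it. Programs can compute a great deal, but they cannot inspect the goal. We show that having these two abilities side by side is not enough, while having them in the same piece of knowledge is. Our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{sec:lower} we prove a lower bound of $2^{N^\eps}$ for a domain whose plans are the perfect matchings of a bipartite graph (Theorem~\ref{thm:main}). It holds for all knowledge of size at most $2^{N^\eps}$ that combines temporal constraints of bounded depth with arbitrary goal-independent rules and keeps a plan for each solvable goal. Learned clauses may contain any number of literals that are computable from the goal and the plan in bounded depth, and up to $N^\eps$ other literals. No complexity-theoretic assumption is used.

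\item In Section~\ref{sec:cor} we draw two consequences. If the goal-independent rules encode a fixed procedural or HTN-based program that names no worker, the bound holds with no restriction on learned clauses. If these rules are arbitrary, it holds for {\bf smodels} and {\bf dlv}, the solvers mainly considered in \cite{SBTM06}, and for solvers whose learned clauses have at most $N^\eps$ literals belonging to the rules.

\item In Section~\ref{sec:upper} we allow the goal operator in the tests of a procedure. Any planning circuit then yields procedural knowledge of comparable size from which unit propagation derives the plan. In particular, polynomial-size knowledge removes all search from our domain.

\item The proofs are given in Appendix A. Appendix B states the two inequalities that they take from the literature.
\end{enumerate}

The closest earlier result is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09}. Using monotone circuits, they showed that unit propagation on a polynomial-size encoding cannot detect all inconsistencies of an all-different constraint. Gwynne and Kullmann \cite{GK14} extended this method to narrow resolution for parity constraints. In our terms, these results concern goal-independent knowledge and solvers that learn only short clauses. The pigeonhole lower bounds for bounded-depth Frege systems \cite{PBI93,KPW95} allow long clauses and auxiliary definitions of bounded depth, but no additional axioms. Gr\"adel, Grohe, Pago and Pakusa \cite{GGPP19} proved width and degree bounds for all first-order encodings of unordered structures, whereas our knowledge may use the names of objects. Within planning, Hoffmann, Gomes and Selman \cite{HGS07} bounded the search for particular encodings, and Huang, Selman and Kautz \cite{HSK99} studied the effect of control rules experimentally.

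Two of our lemmas adapt known ones. Lemma~\ref{lem:switch} is the switching lemma for matchings \cite{PBI93,KPW95}, proved by Razborov's encoding method (see \cite{Beame94}) for an arbitrary bipartite graph. Lemma~\ref{lem:mono} is a version, with a weaker exponent, of the monotone lower bound of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{CGRSS25}. The new parts are the treatment of knowledge that adds axioms and discards plans, and the combination of the two lemmas in one adversary argument.

\section{Preliminaries and Background}

\subsection{Answer set planning with control knowledge}

We recall what we need from \cite{SBTM06}. A planning problem consists of a domain description in the action language $\mathcal B$, a complete initial state, and a goal $\Delta$, which is a conjunction of fluent literals. For a given plan length, the problem is encoded by a ground normal program $\Pi$. Its main atoms are $\holds(l,t)$ and $\occ(a,t)$, and it selects one executable action at each step. Without static causal laws, $\Pi$ has no positive loops and each executable action sequence determines the values of all its atoms.

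A \emph{temporal constraint} is built from fluent literals and expressions $\goal(l)$ by {\bf and}, {\bf or}, {\bf negation}, {\bf next}, {\bf until}, {\bf always} and {\bf eventually}. The expression $\goal(l)$ is true if $l$ is a conjunct of $\Delta$. Quantifiers abbreviate conjunctions and disjunctions. The \emph{depth} of a constraint is its nesting depth, where a run of consecutive conjunctions, or of consecutive disjunctions, counts once. Thus a fixed quantified formula has the same depth for any number of objects. A constraint is encoded by acyclic rules that define $\hf(\psi,t)$ for its subformulas $\psi$, together with a rule requiring it to hold at time $0$. We call the atoms $\hf(\goal(l),t)$ \emph{goal atoms} and treat them as inputs.

A \emph{general program} is built from actions and fluent formulas by sequence, choice, conditionals, loops, choice of arguments, procedures, and partially ordered HTN blocks. Its encoding defines atoms $\trans(p,t,t')$, which say that the trajectory between times $t$ and $t'$ is a trace of $p$. The goal operator does not occur in general programs. As in \cite{SBTM06}, the cardinality rules for HTN blocks can be replaced by normal rules.

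The next definition includes every combination of these encodings.

\begin{definition}
A \emph{knowledge base} is a ground normal program $\K=T\cup Q$, the same for all goals, of the following form.
\begin{itemize}
\item $T$ consists of the rules that evaluate some temporal constraints and require some of them to hold.\footnote{The encoding of programs copies $\hf(\psi,t)$ to $\trans(\psi,t,t)$ for every formula $\psi$. When $\psi$ is evaluated by $T$, we count this rule as part of $T$.}
\item $Q$ is any program whose head atoms do not occur in $\Pi\cup T$. Its bodies may use its own atoms, the atoms of $\Pi$, and those atoms of $T$ that do not depend on goal atoms.
\end{itemize}
The \emph{size} of $\K$ is its number of symbols, and its \emph{depth} is the largest depth of a constraint in $T$. It is \emph{safe} for a class of goals if $\Pi\cup\K$ has an answer set for every goal in the class that has a plan.
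\end{definition}

The program $Q$ may be recursive and may make choices of its own. We do not require that $\K$ can be found efficiently or that its safety has a short proof.

\subsection{Solvers and derivations}

We use the standard clausal description of answer set solvers \cite{LZ04,GKS12}. The \emph{variables} of a program are its atoms and its rule bodies. Its \emph{clauses} for a goal $\Delta$ are:
\begin{enumerate}
\item $\neg B\vee\lambda$ for each body $B$ and $\lambda\in B$, and $B\vee\bigvee_{\lambda\in B}\neg\lambda$;
\item $a\vee\neg B$ for each rule $a\leftarrow B$, and $\neg B$ for each rule $\bot\leftarrow B$;
\item $\neg a\vee B_1\vee\dots\vee B_p$ for each atom $a$ other than a goal atom and each set $U\ni a$ that is a singleton or a positive loop. Here the $B_i$ are the bodies \emph{external} to $U$: they belong to rules with head in $U$ and contain no positive atom from $U$;
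\item the unit clauses stating that the conjuncts of $\Delta$ hold at the final time, and those giving the goal atoms their values.
\end{enumerate}
The models of these clauses are the answer sets. Only the clauses of the fourth kind depend on the goal. Unit propagation on the third kind includes the detection of unfounded sets.

A \emph{derivation} is a sequence of clauses $E$ such that assuming $\neg E$ leads to a conflict by unit propagation on the program's clauses and the earlier clauses of the sequence. A \emph{refutation} is a derivation of the empty clause. By a \emph{clause-learning solver} we mean one whose learned clauses, one per conflict, form a derivation. Its branching, restart and deletion policies are arbitrary, but it introduces no new variables.

Solvers such as {\bf smodels} and {\bf dlv} explore a binary search tree instead. We count a failed lookahead as a leaf. The following conversion is standard (compare \cite{BW01}).

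\begin{lemma}\label{lem:tree}
Suppose that a search tree with $t$ leaves refutes the clauses under a set $J$ of assumed literals. Then the clause $\neg J$ has a derivation with $t$ clauses, each having at most $|J|+\log_2t$ literals.
\end{lemma}

\begin{proof}
At a leaf, $\neg J$ follows by propagation. Otherwise let $\lambda$ be the decision leading to the smaller subtree, and derive $\neg(J\cup\{\lambda\})$ by induction. Now $J$ yields $\neg\lambda$ by propagation, so the larger subtree can be treated with the assumptions $J$ alone.
\end{proof}

\section{Control Knowledge in a Tractable Domain}\label{sec:lower}

\subsection{The assignment domain}

The domain $D_N$ has jobs $1,\dots,N$ and workers $1,\dots,N$. Its fluents are $\has(j,w)$, $\busy(w)$, and $\turn(j)$ for $j\le N+1$. The action $\give(j,w)$ is executable when $\turn(j)$ and $\neg\busy(w)$ hold. It causes $\has(j,w)$, $\busy(w)$, $\neg\turn(j)$ and $\turn(j+1)$. Initially only $\turn(1)$ is true, and the plan length is $N$. For a bipartite graph $G$ between jobs and workers, let
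\[
\Delta_G=\turn(N+1)\wedge\bigwedge_{(j,w)\notin G}\neg\has(j,w).
\]
The plans for $\Delta_G$ are the perfect matchings of $G$, so planning takes polynomial time. From now on, safety refers to these goals.

\begin{example}
For all $j<j'$ and $w>w'$, forbid states with $\has(j,w)$ and $\has(j',w')$ unless $\goal(\neg\has(j,w'))$ or $\goal(\neg\has(j',w))$ is true. This is a temporal constraint of constant depth that uses both the goal and the names of the workers. It discards many plans. It is safe because it keeps the lexicographically first one.
\end{example}

Let $P$ be a perfect matching of $G$. Then $P$ determines the variables of $\Pi$, and $(G,P)$ determines those of $T$. We say that $T$ \emph{accepts} $(G,P)$ if these values violate none of its rules. If $\K$ is safe, then $Q$ has an answer set over the values determined by $P$, because $P$ is the only plan for $\Delta_P$. A \emph{selection} chooses one such answer set for each $P$. Given a selection, every variable has a value for $(G,P)$, and the values of the variables of $Q$ depend on $P$ alone.

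In the next definition, circuits have conjunctions and disjunctions of unbounded fan-in, and negations are free.

\begin{definition}
A set $X$ of variables, containing those of $\Pi$ and $T$, is \emph{$(d,S)$-shallow} if, for some selection, a circuit of depth $d$ with at most $S$ gates computes the values of all variables in $X$ from the incidence vectors of $G$ and $P$. Variables in $X$ and their literals are called \emph{shallow}. The others are \emph{deep}.
\end{definition}

If $\K$ has bounded depth, the variables of $\Pi$ and $T$ form a shallow set with $d$ bounded and $S$ polynomial in $N$ and the size of $\K$. Indeed, $\holds(\busy(w),t)$ is a disjunction of entries of $P$, and the other atoms of $\Pi$ are just as simple. A run of conjunctions or disjunctions needs one level of gates. Each temporal operator, like the auxiliary atoms that encode it, needs at most two. Bodies add one more level.

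\subsection{The lower bound}

\begin{theorem}\label{thm:main}
For every $d$ there is an $\eps>0$ such that the following holds for all large $N$. Let $\K$ be a safe knowledge base for $D_N$ of size at most $2^{N^\eps}$, and let $X$ be a $(d,2^{N^\eps})$-shallow set of variables. Then there are graphs $G^-$ and $G^+$ such that
\begin{enumerate}
\item[(i)] $\Delta_{G^-}$ has no plan;
\item[(ii)] $\Delta_{G^+}$ has a plan and permits exactly two workers for job $1$, one of which is worker $1$, but no plan begins with $\give(1,1)$;
\item[(iii)] for each of the two goals, every derivation of $\neg\occ(\give(1,1),0)$ has more than $2^{N^\eps}$ clauses or contains a clause with more than $N^\eps$ deep literals.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices A.1--A.4.
\end{proof}

For $G^-$, the bound applies to refutations, since any clause follows from the empty clause in one step.

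The hard graphs contain a small core whose jobs and workers are colored red and blue. Only equal colors may be matched, and there is one red job too many. The proof has three ingredients.

First, each edge of the core is replaced by a long path whose usability depends on a parity. A shallow constraint cannot tell whether the alternatives to a plan are usable, so a safe one has to keep every plan of the core. Second, after most of the core is matched at random, each shallow variable and the shallow part of each learned clause can be evaluated by asking for the partners of a few vertices. Third, the deep variables are functions of the plan alone. A monotone circuit argument shows that a few of their values at a time do not expose the surplus job.

\subsection{Consequences}\label{sec:cor}

The first consequence concerns programs as they are normally written. We call a general program \emph{anonymous} if its text is the same for all $N$, contains no worker constant, and has quantifiers and choices of arguments ranging over all jobs or all workers.

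\begin{corollary}\label{cor:cdcl}
Fix $d$ and, optionally, an anonymous general program $p$. There is an $\eps>0$ such that the following holds for all large $N$. Let $\K$ be a safe knowledge base of size at most $2^{N^\eps}$ that encodes $p$ and temporal constraints of depth at most $d$. Then there are goals as in Theorem~\ref{thm:main}(i) and (ii) for which every clause-learning solver needs more than $2^{N^\eps}$ conflicts to refute the first, and to derive $\neg\occ(\give(1,1),0)$ for the second.
\end{corollary}

\begin{proof}
Let $T$ evaluate the temporal constraints and the tests of $p$, and let $Q$ consist of the remaining rules for $p$. Each variable of $Q$ mentions at most $q$ workers, where $q$ depends only on $p$. A permutation of the workers maps $Q$ to itself. It also maps the values that $Q$ reads under a plan to those it reads under the permuted plan.

Choose an answer set of $Q$ for the plan that gives each job $j$ to worker $j$, and select its images for the other plans. The value of a variable then depends only on the jobs given to the workers it mentions. It is therefore a disjunction of at most $N^q$ conjunctions of entries of $P$. Hence all variables are shallow, and Theorem~\ref{thm:main} gives the claim after decreasing $\eps$.
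\end{proof}

The second consequence allows any goal-independent rules. These include ground programs that grow with $N$, as well as any other encoding of procedural or HTN-based knowledge by normal rules that do not read the goal.

\begin{corollary}\label{cor:any}
For every $d$ there is an $\eps>0$ such that the following holds for all large $N$. Let $\K=T\cup Q$ be any safe knowledge base of depth at most $d$ and size at most $2^{N^\eps}$. Then there are goals as in Theorem~\ref{thm:main}(i) and (ii) for which the two tasks of Corollary~\ref{cor:cdcl} require
\begin{enumerate}
\item[(a)] search trees with more than $2^{N^\eps}$ leaves, and
\item[(b)] more than $2^{N^\eps}$ conflicts from every clause-learning solver whose learned clauses each have at most $N^\eps$ literals over variables outside $\Pi\cup T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $X$ the variables of $\Pi\cup T$, and decrease $\eps$. For (a), use Lemma~\ref{lem:tree}.
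\end{proof}

Part (b) covers, for instance, a solver that branches on actions and fluents and learns clauses over its decisions, however long these clauses are.

\section{Procedural Knowledge with Goal Tests}\label{sec:upper}

Suppose that programs may use $\goal(l)$ and its negation as tests. The encoding of \cite{SBTM06} needs no new rule for this, since it already derives $\trans(\psi,t,t)$ from $\hf(\psi,t)$.

Fix a domain with action set $\mathbf A$, an initial state, a plan length $n\ge1$, and a class of goals. A \emph{planning circuit} is a circuit of fan-in two with inputs $\goal(l)$ and outputs $y_{t,a}$, for $t<n$ and $a\in\mathbf A$. For each goal in the class, the true outputs must spell out one plan of length $n$ if there is one, and all outputs must be false otherwise.

\begin{theorem}\label{thm:upper}
Given a planning circuit of size $s$, there is a ground program with goal tests, of size $O(s+n|\mathbf A|)$, with the following properties for every goal in the class. If the goal has a plan of length $n$, then the program keeps one, and unit propagation derives its $\occ$ atoms. Otherwise unit propagation reaches a conflict.
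\end{theorem}

\begin{proof}
See Appendix A.5.
\end{proof}

The encoding of this program has size $O((s+n|\mathbf A|)n^3)$, and the program uses only tests, actions, sequence, choice and acyclic procedures. Since perfect matchings can be found in polynomial time, $D_N$ has planning circuits of polynomial size. Thus the goal tests reduce the search in Corollary~\ref{cor:any} from exponential to none.

\section{Conclusion}

We asked whether temporal, procedural and HTN-based knowledge can always transfer the tractability of a domain to an answer set solver. For constraints of bounded depth, and for the programs and solvers of Corollaries~\ref{cor:cdcl} and~\ref{cor:any}, it cannot, even for bipartite matching. The reason is that these languages keep computation apart from access to the goal. Bacchus and Kabanza \cite{BK00} observed that useful control knowledge tends to depend on the goal. Corollary~\ref{cor:any} and Theorem~\ref{thm:upper} prove an exponential form of this observation.

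The scope of the lower bounds should be kept in mind. They do not cover recursively defined predicates that read the goal, or programs that read a copy of the goal stored in the initial state. Both amount to goal tests, and Theorem~\ref{thm:upper} shows that no such bound holds then. For solvable goals, we bound the cost of recognizing a wrong action, and a solver may avoid that cost by a lucky choice or a restart.

We have not proved a bound for arbitrary goal-independent rules together with unrestricted clause learning. Removing the restriction in Corollary~\ref{cor:any}(b) appears to require lower bounds for the monotone model associated with the canonical pair of resolution, a problem raised by Pudl\'ak \cite{Pud19}.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix A -- Proofs}

In A.1--A.4 we fix $d$, $\K$, $X$ and a selection as in Theorem~\ref{thm:main}. Put
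\[
k=\lceil N^\eps\rceil,\qquad n=n_0=\lfloor N^{1/5}\rfloor,\qquad n_{i+1}=\lfloor n_i^{1/6}\rfloor,\qquad m=n_{d+3}.
\]
We choose $\eps$, depending only on $d$, so small that $k^d\le\sqrt n$ and $k^4\le m^{1/7}$ for large $N$. All estimates assume that $N$ is large.

A \emph{coloring} makes each vertex red or blue. A matching is \emph{monochromatic} if each of its edges joins vertices of equal color. Two matchings are \emph{compatible} if their union is a matching.

\subsection*{Appendix A.1 -- The hard graphs}

We use a form of the classical reduction from parity to connectivity \cite{FSS84}. Let $L=n^2$. A \emph{wire} with label $\beta\in\{0,1\}^L$ has nodes $(i,e)$, where $0\le i\le L$ and $e\in\{0,1\}$. Each node consists of a job and a worker joined by a \emph{rest edge}. The job of $(i-1,e)$ is also joined to the worker of $(i,e\oplus\beta_i)$, so the nodes form two tracks. An outside job is joined to the worker of $(0,0)$ by the \emph{entry edge}. The job of $(L,0)$ may be joined to outside workers by \emph{exit edges}. The wire is \emph{even} or \emph{odd} according to the parity of $\beta$.

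Consider a perfect matching. If the first worker of a track takes its rest edge, then the whole track takes rest edges. This is forced on the track starting at $(0,1)$, and on the other track unless the entry edge is used. If the entry edge is used, each job on that track must take the next worker, and the last job needs an exit edge. So an odd wire cannot be entered or left, while an even wire acts as an edge from its outside job to any of its exits.

The \emph{core} has $n$ jobs and $n$ workers. For a coloring $c$ of the core and a choice $b$ of labels, the graph $G(b,c)$ consists of the following parts.
\begin{itemize}
\item For each core job $u$ and core worker $v$ there is a \emph{core wire} entered from $u$. It has an exit edge to $v$ if $c(u)=c(v)$, and no exit edge otherwise.
\item Job $1$ and worker $1$ lie outside the core. Worker $1$ is joined to job $1$ and to every core job.
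\item An \emph{escape wire} is entered from job $1$ and has exit edges to all core workers.
\end{itemize}
This uses $O(n^4)$ jobs and equally many workers. The remaining ones are paired by isolated edges.

Call $c$ \emph{critical} if there is exactly one more red core job than there are red core workers. Suppose that $c$ is critical and all core wires are even. No perfect matching gives job $1$ to worker $1$, because the core could not then be matched within colors. If the escape wire is odd, there is therefore no perfect matching. If it is even, there is one: send job $1$ through it to a blue worker, give a red job to worker $1$, and match the rest within colors. These graphs satisfy (i) and (ii) of the theorem, respectively.

Let $\pi$ be a bijection from the core jobs to the core workers whose wires are even. Let $P(b,\pi)$ give job $1$ to worker $1$, use the wires of $\pi$, and take rest edges and isolated edges elsewhere. For a set $A$ of core jobs, let $c_{A,\pi}$ color exactly $A$ and $\pi(A)$ red. Then $P(b,\pi)$ is a perfect matching of $G(b,c_{A,\pi})$.

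\begin{lemma}\label{lem:wire}
For either parity of the escape wire, there are labels $b$ with all core wires even such that $T$ accepts $(G(b,c_{A,\pi}),P(b,\pi))$ for all $A$ and $\pi$.
\end{lemma}

\begin{proof}
Choose $b$ uniformly subject to the required parities. Fix $A$, $\pi$ and the labels of the wires of $\pi$. The plan $P(b,\pi)$ is now fixed, and each entry of $G(b,c_{A,\pi})$ is a constant or a literal in the remaining labels. Acceptance is thus computed from these labels by a circuit of depth $d+1$ and size $2^{O(k)}$.

If all the remaining wires were odd, $P(b,\pi)$ would be the only plan, and $T$ would accept by safety. Starting from uniform odd labels, change the parities to the required ones, one wire at a time. By Theorem~\ref{thm:hastad}, each change alters the probability of acceptance by at most $2^{-\Omega(n^2/k^d)}\le2^{-\Omega(n^{3/2})}$. There are at most $n^2+1$ changes and $2^nn!$ pairs $(A,\pi)$, so a union bound completes the proof.
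\end{proof}

\subsection*{Appendix A.2 -- A switching lemma}

Let $\rho$ be a matching in a bipartite graph $H$. A vertex is \emph{free} if $\rho$ does not cover it. A \emph{question} asks for the partner of a free vertex that earlier answers have not covered. An \emph{answer} is an edge of $H$ at that vertex which forms a matching with $\rho$ and the earlier answers. A matching \emph{settles} a list $F$ of matchings if it contains a member of $F$ or is incompatible with every member.

\begin{lemma}\label{lem:switch}
Let $H$ have $\nu$ vertices on each side, with $\nu$ large, and let $1\le r\le\ell\le\nu^{1/6}$. Let $F$ be a list of matchings in $H$, each with at most $r$ edges. Let $\rho$ be uniform among the matchings in $H$ with $\nu-\ell$ edges, assuming there is one. For every $s\ge1$, with probability at least $1-2^{-s}$ there is a strategy asking at most $2s$ questions such that $\rho$ and the answers, whatever they are, together settle $F$.
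\end{lemma}

\begin{proof}
The strategy works in rounds. Let $\tau_1=\rho$. If $\tau_i$ settles $F$, it stops. Otherwise let $M_i$ be the first member of $F$ compatible with $\tau_i$, and put $\sigma_i=M_i\setminus\tau_i$. Ask for partners until all vertices of $\sigma_i$ are covered, and add the answers to obtain $\tau_{i+1}$.

Call $\rho$ \emph{bad} if some run reaches a round $h$ with $j=|\sigma_1|+\dots+|\sigma_h|\ge s$. If $\rho$ is not bad, fewer than $2s$ questions are asked. For bad $\rho$, fix such a run. The vertices of $\sigma_i$ are outside $\tau_i$ and covered by $\tau_{i+1}$. Hence $\rho^*=\rho\cup\sigma_1\cup\dots\cup\sigma_h$ is a matching in $H$ with $\nu-\ell+j$ edges.

We encode $\rho$ by $\rho^*$ and some advice. For each edge of $\sigma_i$, the advice gives its position in $M_i$ and says whether it is the last edge of $\sigma_i$. If $i<h$, it also gives the partners of the two endpoints in $\tau_{i+1}$. Such a partner is a vertex of $\sigma_i$ or is free in $\rho^*$, which leaves at most $\ell$ choices. So the advice has at most $(2r\ell^2)^j$ values.

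To decode, suppose we know the matching $\tau_i\cup\sigma_i\cup\dots\cup\sigma_h$, which for $i=1$ is $\rho^*$. It contains $M_i$ and is incompatible with all earlier members of $F$, so it identifies $M_i$. The advice then gives $\sigma_i$ and the answers of round $i$. Replacing $\sigma_i$ by these answers produces the corresponding matching for round $i+1$. In the end we know all the $\sigma_i$, and hence $\rho$.

A matching with at least $\nu-\ell$ edges has at most $\ell^2$ extensions by one edge. Each matching so obtained arises in more than $\nu-\ell$ ways. The number of possible $\rho^*$ is therefore at most $(\ell^2/(\nu-\ell))^j$ times the number of possible $\rho$. Consequently
\[
\Pr[\rho\text{ is bad}]\le\sum_{j\ge s}\Bigl(\frac{2r\ell^4}{\nu-\ell}\Bigr)^j\le\sum_{j\ge s}4^{-j}\le2^{-s}.\qedhere
\]
\end{proof}

\subsection*{Appendix A.3 -- Monotone circuits}

For a coloring $c$ of $K_{m,m}$, let $H_c$ consist of the edges joining equal colors. The next proof uses Razborov's approximation method \cite{Raz85} with sunflowers of matchings, as in \cite{CGRSS25}. The use of Janson's inequality follows \cite{Ros14}.

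\begin{lemma}\label{lem:mono}
Let $m$ be large and $w=\lfloor m^{1/7}\rfloor$. Suppose that a monotone circuit of fan-in two with at most $2^w$ gates accepts every perfect matching of $K_{m,m}$. Then it accepts $H_c$ with probability at least $1-1/m$ for a uniform coloring $c$.
\end{lemma}

\begin{proof}
Put $\kappa=\sqrt m/4$ and $\eta=\exp(-\kappa/(128w^2))$. A family of matchings \emph{accepts} a graph if the graph contains one of its members. The family is \emph{thin} if, for each $\ell$, it has at most $\kappa^{2\ell}$ members with $\ell$ edges.

\medskip\noindent\emph{Claim.} If $F$ is not thin and its members have at most $2w$ edges, then there is a matching $Z$, properly contained in a member of $F$, with
\[
\Pr[Z\subseteq H_c\text{ and $F$ does not accept }H_c]\le\eta.
\]

Take $\ell$ such that the family $F_\ell$ of members with $\ell$ edges has size greater than $\kappa^{2\ell}$. Write these members as $2\ell$-tuples of vertices, edge by edge. Choose a maximal set $I$ of positions such that some subfamily $F'\subseteq F_\ell$, of size at least $\kappa^{-|I|}|F_\ell|$, agrees on $I$. Then $I$ does not contain all positions. Let $Z$ consist of the edges with both positions in $I$. By maximality, any $j$ given vertices occur outside the positions $I$ of a uniform member of $F'$ with probability at most $(2\ell/\kappa)^j$.

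Fix the colors of the vertices in positions $I$, with $Z$ monochromatic. For $M\in F'$, prescribe a color for each other vertex of $M$: the color of its partner if that is fixed, and red otherwise. Let $R_M$ be the resulting set of pairs (vertex, color). The sets $R_M$ have equal size, and $M$ is monochromatic if all pairs in $R_M$ are present in the coloring.

Compare this with the experiment in which each pair is present independently with probability $1/2$. No $R_M$ contains both pairs of a vertex. So, once all other vertices are decided, the event that some $R_M$ is present is decided, or requires one specified pair of this vertex, or requires either pair. Its probability under a true coloring of the vertex is thus at least its probability under independent pairs. Changing one vertex at a time, we see that it suffices to bound the failure probability in the independent experiment.

We apply Theorem~\ref{thm:janson}. For independent uniform $M,M'\in F'$ and $j=|R_M\cap R_{M'}|$,
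\[
\frac{\Lambda}{\mu^2}=\mathbb E[2^j\mathbf 1_{j\ge1}]\le2\,\mathbb E[2^j-1]\le2\bigl((1+2\ell/\kappa)^{2\ell}-1\bigr)\le\frac{16\ell^2}{\kappa}.
\]
Here $2^j-1$ counts the nonempty common subsets, and the last step uses $4\ell^2\le\kappa$. The failure probability is at most $\exp(-\kappa/(32\ell^2))\le\eta$, which proves the claim.

\medskip
We now assign to each gate a thin family of matchings with at most $w$ edges each. Inputs and constants are represented exactly. At a disjunction, take the union of the two families. At a conjunction, take those unions of one member from each family that are matchings. While the family is not thin, apply the claim and replace all members containing $Z$ by $Z$. Each replacement decreases the total number of edges in the family, so there are at most $m^{5w}$ replacements. Finally, delete the members with more than $w$ edges.

Only this deletion can wrongly lose a perfect matching. A uniform perfect matching contains a given matching with $\ell\le2w$ edges with probability at most $(2/m)^\ell$. The loss at a gate is thus at most $\sum_{\ell>w}(2\kappa^2/m)^\ell\le8^{-w}$. Hence the output family accepts at least a $1-4^{-w}$ fraction of the perfect matchings. Without the empty matching it could accept at most a fraction $\sum_{\ell\ge1}8^{-\ell}=1/7$. So it contains the empty matching and accepts every graph.

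Only a replacement can wrongly gain a graph $H_c$. The circuit therefore rejects $H_c$ with probability at most $2^wm^{5w}\eta$. This is at most $1/m$, because $\ln(1/\eta)=\Omega(m^{3/14})$.
\end{proof}

\subsection*{Appendix A.4 -- Proof of Theorem~\ref{thm:main}}

Fix a parity of the escape wire and labels $b$ from Lemma~\ref{lem:wire}. It suffices to show that (iii) holds for $G(b,c)$ for some critical $c$. Suppose it does not. For each critical $c$, fix a derivation of $\neg\occ(\give(1,1),0)$ with at most $2^k$ clauses, each having at most $k$ deep literals. Put $r=2k^2$.

Let $\alpha(A,\pi)$ be the assignment of values to all variables for the pair $(G(b,c_{A,\pi}),P(b,\pi))$. By Lemma~\ref{lem:wire} and the definition of a selection, it is an answer set. So it satisfies all clauses of kinds 1--3. It makes $\occ(\give(1,1),0)$ true, and its values on the variables occurring in $Q$ do not depend on $A$.

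For fixed $A$, the shallow variables are computed by a circuit of depth $d+1$ and size $2^{O(k)}$ from the bits $x_{uv}$ that say $\pi(u)=v$. This is because each entry of the plan is a constant or a literal in these bits, and each entry of the graph is a constant, a disjunction $\bigvee_{u\in A}x_{uv}$, or the negation of one.

\paragraph{Step 1: matching most of the core.}
Choose matchings $\emptyset=\rho_0\subset\rho_1\subset\dots\subset\rho_{d+3}$ in the complete bipartite graph on the core, where $\rho_i$ is a uniform extension of $\rho_{i-1}$ leaving $n_i$ free vertices on each side. Write $\rho'=\rho_{d+2}$ and $\rho=\rho_{d+3}$. Choose $c$ uniformly among the colorings that make $\rho$ monochromatic, and let $A$ be its set of red jobs. This distribution has three properties.
\begin{itemize}
\item $A$ is uniform and independent of the matchings.
\item Given $\rho$, the colors of its $2m$ free vertices are uniform and independent. In particular, $c$ is critical with probability $\binom{2m}{m+1}4^{-m}\ge1/(4\sqrt m)$.
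\item Given $\rho'$ and $c$, the matching $\rho\setminus\rho'$ is uniform among the monochromatic matchings of its size on the vertices free in $\rho'$. The reason is that every $\rho$ admits the same number of colorings.
\end{itemize}

An \emph{$i$-certificate} of a literal, or of a gate value, is a matching $\tau$ with at most $r$ edges on the vertices free in $\rho_i$ such that the literal or value holds in $\alpha(A,\pi)$ for every $\pi\supseteq\rho_i\cup\tau$. A \emph{certificate} is a $(d+2)$-certificate. We apply Lemma~\ref{lem:switch} repeatedly with $s=k^2$. Strategies remain usable when the matching is extended, since questions about newly matched vertices are answered by the extension.

First we arrange that each gate at level at most $i$ can be evaluated over $\rho_i$ by $r$ questions, meaning that the answers form an $i$-certificate of its value. An input $x_{uv}$ needs one question. Consider a disjunction at level $i+1$, and list the $i$-certificates for the truth of its arguments. By induction, the gate is true for $\pi\supseteq\rho_i$ exactly when $\pi$ contains a member of this list. Settling the list thus evaluates the gate. The list depends only on $A$ and $\rho_i$, so the lemma applies to the complete graph on the free vertices. Conjunctions are treated dually.

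Next consider a clause of kinds 1--3 that comes from $\Pi$ or $T$. There are $2^{O(k)}$ such clauses, since these programs have no loops, and all their variables are shallow. List the $(d+1)$-certificates of the literals of the clause. Every $\pi\supseteq\rho_{d+1}$ contains one, because $\alpha(A,\pi)$ satisfies the clause. Apply the lemma to this list in the step from $\rho_{d+1}$ to $\rho'$. Every matching extends to some $\pi$, so a matching containing $\rho'$ that settles the list must contain a member of it.

Finally, suppose that $c$ is critical, and let $E$ be a clause in its derivation. Let $F_E$ list the \emph{monochromatic} certificates of the shallow literals of $E$. This list is determined by $\rho'$ and $c$. By the third property above, the lemma applies in the step from $\rho'$ to $\rho$, with $H$ the graph of monochromatic edges.

There are $2^{O(k)}$ applications in all, and each fails with probability at most $2^{-k^2}$. So, except with probability $1/m$, we have the following strategies, each asking at most $r$ questions over $\rho$.
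\begin{enumerate}
\item[(S1)] For each shallow variable, a strategy after which $\rho$ and the answers contain a certificate of the variable or of its negation.
\item[(S2)] For each clause of kinds 1--3 from $\Pi$ or $T$, a strategy after which they contain a certificate of one of its literals.
\item[(S3)] If $c$ is critical, then for each clause $E$ of its derivation, a strategy after which they settle $F_E$, provided that the answers are monochromatic.
\end{enumerate}

\paragraph{Step 2: an adversary for the deep variables.}
Given $\rho$, a \emph{probe} is one of the following functions of a bijection $\pi\supseteq\rho$:
\begin{itemize}
\item the partner of a free vertex;
\item the value of a deep variable;
\item the first true literal of a clause of kind 1 or 2 from $Q$;
\item the \emph{justification} of an atom $a$ defined by $Q$. This is $0$ if $a$ is false. Otherwise it consists of the stage at which $a$ enters the least model of the reduct of $Q$, and the body of the first rule that derives it at that stage. This body is true, and its positive atoms defined by $Q$ have earlier stages.
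\end{itemize}
No probe depends on $A$ or $c$. A \emph{record} is a set of at most $6r$ pairs (probe, value) that is \emph{realized} by some $\pi\supseteq\rho$, meaning that $\pi$ gives all these values. There are $2^{O(k)}$ pairs, so the number $R$ of records is $2^{O(k^3)}$.

We use a game in the style of \cite{AD08}. For a graph $H$ on the free vertices, let $\mathcal R(H)$ be the largest family of records with the following properties:
\begin{enumerate}
\item[(R1)] the partners named in each record form edges of $H$;
\item[(R2)] the family is closed under subsets;
\item[(R3)] for each record with fewer than $6r$ pairs and each probe, some value of that probe can be added without leaving the family.
\end{enumerate}
Whether $\mathcal R(H)$ contains the empty record is computed by a monotone circuit of size $O(R^3)$. Start with a conjunction of edges for each record, expressing (R1). In each of $R$ rounds, retain a record if its subsets, itself included, were retained and, where (R3) applies, some extension was retained for every probe.

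This circuit accepts each perfect matching $\pi\setminus\rho$, because the records realized by $\pi$ satisfy (R1)--(R3). It depends only on $\rho$, and $k^4\le m^{1/7}$. By Lemma~\ref{lem:mono}, it accepts $H_c$ except with probability $1/m$.

Since $1/(4\sqrt m)>2/m$, we can fix an outcome in which $c$ is critical, the strategies (S1)--(S3) exist, and $\mathcal R(H_c)$ contains the empty record. Call the members of $\mathcal R(H_c)$ \emph{good}. From now on the goal is that of $G(b,c)$.

\paragraph{Step 3: the clauses of the program.}
For a record $C$, let $\bar C$ be the matching formed by $\rho$ and the partners named in $C$. If $C$ is good, then $\bar C$ is monochromatic. By (R3), we can run a strategy from a good record and remain good, as long as the record does not exceed $6r$ pairs.

We say that $C$ \emph{shows} a shallow literal if $\bar C$ contains a certificate of it. It shows a deep literal if it contains the corresponding value of the variable. Two facts will be used.
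\begin{enumerate}
\item[(F1)] If $C$ shows $\lambda$, then at most $r$ of its pairs already do so, and $\lambda$ is true in $\alpha(A,\pi)$ for every $\pi$ realizing $C$. Thus no record shows both $\lambda$ and $\neg\lambda$.
\item[(F2)] Suppose $C$ is good, $|C|\le5r$, and $\lambda$ is true in $\alpha(A,\pi)$ for every $\pi$ realizing $C$. Then a good extension of $C$ shows $\lambda$. To see this, evaluate the variable by (S1) or by one probe, and use (F1).
\end{enumerate}
Call a clause \emph{secure} if every good record $C$ with $|C|\le3r$ has a good extension that shows one of its literals. We claim that every clause of the program is secure.

For clauses of kinds 1--3 from $\Pi$ or $T$, run (S2). For a clause of kind 1 or 2 from $Q$, probe its first true literal and apply (F2).

Consider a clause of kind 3 from $Q$, for an atom $a$ and a set $U$. All atoms of $U$ are defined by $Q$. Probe the justification of $a$. If it is $0$, apply (F2) to $\neg a$. If its body is external to $U$, apply (F2) to that body. Otherwise the body contains a positive atom $a'\in U$. Probe the justification of $a'$. Since the record is realized, $a'$ is true and has an earlier stage. Drop the probe of $a$, unless it belongs to $C$, and repeat with $a'$. The stages decrease, so we reach an external body. At most two pairs beyond $C$ are held during this descent.

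It remains to consider kind 4. The literal $\holds(\turn(N+1),N)$ is true for all $\pi$. So is $\holds(\neg\has(j,w),N)$ for a nonedge $(j,w)$ of $G(b,c)$, unless $(j,w)$ is the missing exit edge of a core wire $(u,v)$ with $c(u)\ne c(v)$. In that case, obtain the partner of $u$ from $\rho$ or by a probe. It has the color of $u$, so it is not $v$, and the literal is true for all $\pi$ realizing the record.

Similarly, a goal atom has the value required by $G(b,c)$ in every $\alpha(A,\pi)$, unless it concerns the exit edge of a core wire $(u,v)$. In that case, obtain the partner of $v$. It has the color $c(v)$, so $c_{A,\pi}(v)=c(v)$ for every $\pi$ realizing the record. Also $c_{A,\pi}(u)=c(u)$ by the definition of $A$. The goal atom thus has the required value. In each case (F2) shows that the unit clause is secure.

\paragraph{Step 4: the derived clauses.}
We show by induction that each clause $E$ of the derivation for $c$ is secure. Let $C_0$ be good with $|C_0|\le3r$. Run the strategy (S3) for $E$, and probe its deep variables. If the resulting good record shows a literal of $E$, we are done.

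Suppose it does not. Let $C$ consist of the at most $r+k\le2r$ pairs just consulted. It is good by (R2). Call a literal \emph{blocked} if no good extension of $C$ shows it. Every deep literal of $E$ is blocked, since $C$ shows its negation. Every shallow literal of $E$ is blocked as well. Indeed, $\bar C$ is incompatible with all members of $F_E$, and the matching of a good record can contain only monochromatic certificates.

Now follow the unit propagation from $\neg E$. We claim that every literal it makes false is blocked. Suppose that it sets $\lambda$ to true using a clause $D$ whose other literals are blocked. This clause is secure by Step 3 or by induction. If a good extension of $C$ showed $\neg\lambda$, then by (F1) and (R2) one with at most $3r$ pairs would do so. It would have a further good extension showing a literal of $D$. That literal could only be $\lambda$, contrary to (F1). So $\neg\lambda$ is blocked, as claimed.

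The propagation ends in a conflict, that is, at a secure clause whose literals are all blocked. Applying its security to $C$ gives a contradiction. Hence $E$ is secure.

In particular, the last clause $\neg\occ(\give(1,1),0)$ is secure. The empty record is good, so some record shows this literal. But the literal is false in every $\alpha(A,\pi)$, which contradicts (F1). This proves (iii) for both parities of the escape wire. \qed

\subsection*{Appendix A.5 -- Proof of Theorem~\ref{thm:upper}}

Push the negations of the circuit to its inputs, at most doubling its size. Represent an input literal by the test $\goal(l)$ or its negation. Give each gate $g$, with arguments $g_1$ and $g_2$, a procedure whose body is $g_1;g_2$ for a conjunction and $g_1\mid g_2$ for a disjunction. These procedures are acyclic. By induction over the circuit, unit propagation makes $\trans(g,t,t')$ true if $t=t'$ and $g$ is true, and false otherwise.

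Let $\mathit{step}_i$ be the choice, over all actions $a$, of the sequences $y_{i,a};a$. Let $\mathit{rest}_i$ be $\mathit{step}_i;\mathit{rest}_{i+1}$, where $\mathit{rest}_{n-1}$ is $\mathit{step}_{n-1}$. The program is $\mathit{rest}_0$, and its encoding requires $\trans(\mathit{rest}_0,0,n)$.

If there is no plan, all outputs are false. Propagation then falsifies every atom $\trans(\mathit{step}_0,0,t)$, and hence the required atom, which is a conflict.

Otherwise let $a_0,\dots,a_{n-1}$ be the plan given by the circuit. Its trajectory is a trace of the program, so this plan is kept. Propagation falsifies $\trans(\mathit{step}_i,t,t')$ whenever $t'\ne t+1$. Thus, once $\trans(\mathit{rest}_i,i,n)$ is true for $i<n-1$, only one body can support it. Its clause of kind 3 makes $\trans(\mathit{step}_i,i,i+1)$ and $\trans(\mathit{rest}_{i+1},i+1,n)$ true. The only alternative of $\mathit{step}_i$ that has not been falsified is $y_{i,a_i};a_i$, and this in turn forces $\occ(a_i,i)$. By induction on $i$, propagation derives the whole plan. \qed

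\setcounter{section}{2}
\setcounter{theorem}{0}
\section*{Appendix B -- Two Known Inequalities}

\begin{theorem}[H{\aa}stad \cite{Has14}]\label{thm:hastad}
For every $d\ge2$ there is a $\gamma_d>0$ with the following property. If $f$ is computed from $L$ uniform bits by a circuit of depth $d$ and size at most $S$, where $S\ge2$, then
\[
\bigl|\Pr[f=1\mid\text{even parity}]-\Pr[f=1\mid\text{odd parity}]\bigr|\le2^{\,1-\gamma_dL/(\log_2S)^{d-1}}.
\]
\end{theorem}

\begin{theorem}[Janson's inequality; see {\cite[Section~2.2]{JLR00}}]\label{thm:janson}
Let $Y$ contain each element of a finite set independently with probability $1/2$, and let $R_1,\dots,R_q$ be nonempty subsets, not necessarily distinct. Put
\[
\mu=\sum_i\Pr[R_i\subseteq Y],\qquad
\Lambda=\sum_{(i,j):\,R_i\cap R_j\ne\emptyset}\Pr[R_i\cup R_j\subseteq Y],
\]
where the second sum is over ordered pairs and includes $i=j$. Then the probability that $Y$ contains none of the $R_i$ is at most $\exp(-\mu^2/(2\Lambda))$.
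\end{theorem}

\end{document}
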